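\documentclass{article}
\usepackage{amsmath,amssymb}
\def\sbd{\vspace{8pt}\noindent\bf}
\def\val{\mathrm{val}}
\def\fin{\hfill$\Box$}

\begin{document}
\begin{center}
{\Large{\bf Second-Order Linear Unification by Cutting Solutions}}
\\[15pt]
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

We give a short proof of Dowek's theorem \cite{Dowek} that second order
unification problems can be solved when no second order variable occurs
twice. Every solution of such a problem can be cut down to a pre-unifier of
bounded depth, so listing the small substitutions yields a finite complete
set of pre-unifiers. We then derive a variant of Dowek's partial algorithm
covering first order unification and second order matching.

\section{A Depth Bound for Second Order Linear Unification Problems}

Terms are simply typed, $\beta$-normal and $\eta$-long, and are compared up
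to $\alpha$-conversion. Unless stated otherwise, variables and constants have
order at most two. A term of base type is then a tree $(F~a_1~\dots~a_n)$,
with $n \geq 0$ and the $a_i$ of base type. It is {\it rigid} if $F$ is a
constant and {\it flexible} if $F$ is a variable. By {\it subterms} we mean
the subtrees of this tree. A substitution $\sigma$ with
$\sigma f = \lambda \bar y.\,b$ acts by
$$\sigma (f~\bar a) = b[\sigma \bar a/\bar y],$$
where the lists $\bar a$ and $\bar y$ are empty if $f$ is first order.

A {\it problem} $N$ is a finite set of equations $s = t$, each between two
terms of the same base type. A {\it solution} is a substitution $\sigma$ with
$\sigma s = \sigma t$ for all these equations. The problem is {\it linear} if
no second order variable occurs twice in it. First order variables may be
repeated freely.

Fix a variable $*$ of each base type. Let $\xi$ be the substitution sending
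every variable to the constant function $\lambda \bar y.\,*$ of its type.
Thus $\xi t$ is $t$ with its maximal flexible subterms replaced by $*$. A
substitution $\theta$ is a {\it pre-unifier} of $N$ if $\xi\theta$ is a
solution of $N$. This is Huet's notion \cite{Huet}: it says that decomposing
the rigid-rigid equations of $\theta N$ meets no clash and leaves only
flexible-flexible equations.

A substitution $\sigma$ is an {\it instance} of $\theta$ if, for some $\rho$,
it agrees with $\rho\theta$ on the variables of $N$. A set of substitutions
is {\it complete} if every solution of $N$ is an instance of one of its
members.

{\sbd Remark:} Dowek \cite{Dowek} first brings a linear problem to a
superficial form. He then runs a variant of Huet's procedure and shows, with
a lexicographic measure, that its search tree is finite. The success nodes
form a finite complete set of pre-unifiers, and computing such a set is what
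we mean by {\it solving} the problem. The proof below needs no transformation
of the problem, no termination measure, and neither Huet's procedure nor
first order unification.

Bounding the depth of solutions by pruning them is the method of Dowek's
proof for third order matching \cite{Third}. Comparing the parts of a
solution with the values of the subterms of the problem is an idea used by
Rusinowitch and Turuani \cite{RT} in protocol analysis. Related decidable
classes are given by Prehofer \cite{Prehofer}.

\vspace{8pt}
Let $r$ be the number of occurrences of constants in $N$. A {\it candidate}
is a substitution sending each variable of $N$ to a term
$\lambda \bar y.\,b$, where $b$ is built from the constants of $N$, the
variables $\bar y$ and {\it holes} $(h~\bar y)$, with at most $r$ constants
on each branch. Each hole has its own new variable $h$. Up to the names of
these variables there are finitely many candidates, and they can be listed.

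{\sbd Lemma:} Every solution of a linear problem $N$ is an instance of a
candidate that is a pre-unifier of $N$.

\vspace{4pt}
Let $\sigma$ be a solution, and put
$$V = \{\sigma t \mid t \mbox{ is a rigid subterm of } N\}.$$
This set has at most $r$ elements, each headed by a constant of $N$. We cut
$\sigma$ wherever it computes a term outside $V$.

{\it The cut.} Let $f$ be a variable of $N$, of first or second order, and
let $\sigma f = \lambda \bar y.\,b$ with $\bar y$ fresh. By linearity, all
occurrences of $f$ in $N$ have the same argument list $\bar a$. So each
subterm $u$ of $b$ has a well defined {\it value}
$\val(u) = u[\sigma \bar a/\bar y]$. Define
$$u^- = \begin{cases}
y_i & \mbox{if } u = y_i,\\
(c~u_1^-~\dots~u_p^-) & \mbox{if } u = (c~u_1~\dots~u_p),\
   c \mbox{ is a constant and } \val(u) \in V,\\
(h~\bar y) & \mbox{otherwise, with $h$ new.}
\end{cases}$$
In the third case we always have $\val(u) \notin V$, because a term headed by
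a variable outside $\bar y$ has a flexible value.

Put $\theta f = \lambda \bar y.\,b^-$, and put $\rho h = \lambda \bar y.\,u$
for each hole that replaces a subterm $u$. Then $\rho\theta f = \sigma f$, so
$\sigma$ is an instance of $\theta$. The constants kept along a branch of $b$
head subterms whose values lie in $V$ and strictly decrease in size. They are
therefore constants of $N$, and there are at most $r$ of them. So $\theta$ is
a candidate.

{\it The cut is a pre-unifier.} For a term $v$ of base type, define
$$\lfloor v \rfloor = \begin{cases}
(c~\lfloor v_1 \rfloor~\dots~\lfloor v_p \rfloor)
   & \mbox{if } v = (c~v_1~\dots~v_p) \in V,\\
{*} & \mbox{if } v \notin V.
\end{cases}$$
We show by induction that every subterm $t$ of $N$ satisfies
\begin{equation}\label{key}
\xi\theta t = \lfloor \sigma t \rfloor.
\end{equation}
If $t$ is rigid, then $\sigma t \in V$, and (\ref{key}) follows from the
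induction hypothesis for the arguments of $t$. If $t = (f~\bar a)$ is
flexible, then (\ref{key}) is the case $u = b$ of the identity
$$\xi\,(u^-[\theta \bar a/\bar y]) = \lfloor \val(u) \rfloor,$$
which we check by induction on $u$, following the definition of $u^-$.
\begin{itemize}
\item In the first case, it is (\ref{key}) for $a_i$.
\item In the second case, both sides have head $c$, and their arguments agree
by the identity for $u_1, \dots, u_p$.
\item In the third case, both sides are $*$.
\end{itemize}
For an equation $s = t$ of $N$ we have $\sigma s = \sigma t$, so (\ref{key})
gives $\xi\theta s = \xi\theta t$. \fin

{\sbd Proposition:} (Dowek \cite{Dowek}) Given a second order linear problem,
one can compute a finite complete set of pre-unifiers, decide whether a
solution exists, and produce one if so.

\vspace{4pt}
List the candidates and keep those $\theta$ for which $\xi\theta$ is a
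solution. By the Lemma, the resulting set is complete. If it is empty, there
is no solution. Otherwise any member $\theta$ gives the solution $\xi\theta$.
\fin

{\sbd Remark:} The search is exhaustive, but complete sets can be doubly
exponential in any case. Take the equations $x_0 = d$,
$x_{i+1} = (c~x_i~x_i)$ for $i < n$, and $(f~d) = x_n$, where $c$ and $d$ are
constants. A pre-unifier must send $x_n$ to the full binary tree of height
$n$, and $f$ to one of the $2^{2^n}$ functions obtained by abstracting some
of its leaves. All of these are closed solutions, so all are needed.

{\sbd Remark:} If a single solution is enough, even the Lemma can be skipped.
Replace each maximal subterm $(f~\bar a)$ of $N$ with $f$ second order by a
new first order variable $x_f$. This gives a first order problem $N^\circ$.
If $\tau$ solves $N^\circ$, then adding
$f \mapsto \lambda \bar y.\,\tau x_f$ solves $N$. If $\sigma$ solves $N$,
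then adding $x_f \mapsto \sigma(f~\bar a)$, which is unambiguous by
linearity, and composing with $\xi$ gives a first order solution of
$N^\circ$. So one call to first order unification \cite{Robinson} decides
$N$. This is just Huet's device of constant functions, and we claim no
novelty for it. Unlike the Lemma, it loses the solutions that use their
arguments.

{\sbd Remark:} Dowek also sketches, using mixed prefixes, an extension to
equations of any type, with constants and bound variables of order at most
three. The cut gives this extension directly. In fact the Proposition holds
for equations of any type, with constants and bound variables of any order,
provided that the free variables of $N$ have order at most two and no second
order one occurs twice.

Call the $\lambda$-bound variables {\it local}, and keep them apart from the
variables on which substitutions act. A term of base type headed by a local
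variable now counts as rigid. Subterms now include abstractions and their
bodies. The proof changes in three places.
\begin{itemize}
\item The maps $u \mapsto u^-$ and $v \mapsto \lfloor v \rfloor$ commute with
$\lambda$ and treat a local head as they treat a constant. The clause
$y_i^- = y_i$ keeps its priority.
\item A hole is $(h~\bar y~\bar z)$, where $\bar z$ lists the variables bound
above it in the body, and $\rho h = \lambda \bar y\,\bar z.\,u$. We name
these variables apart from the local variables of $N$. The variable $h$ may
have higher order, but has order at most two if the constants have order at
most three.
\item The number $r$ counts the occurrences of rigid subterms of $N$, and $V$
is closed under type-preserving permutations of the local variables. This
makes $\lfloor \cdot \rfloor$ compatible with $\alpha$-conversion. The
elements of $V$ are rigid, are headed by constants of $N$ or local variables,
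and have at most $r$ different sizes.
\end{itemize}
The $y_i$ still have base types, so substituting for them creates no redex,
and values still decrease in size along a branch. Hence at most $r$ heads are
kept by the second clause on any branch, each a constant of $N$ or a variable
in scope. Take the substitutions of this shape as candidates. They are
finitely many, since the type of a position fixes its $\lambda$-prefix and
leaves finitely many choices of head. Each of the two inductions gains a case
for abstractions, which is immediate because both sides commute with
$\lambda$.

\section{A Partial Algorithm Covering First Order Unification and Second
Order Matching}

We return to order two and to equations of base type, and drop linearity.
Solvability is then undecidable, even with two occurrences of each second
order variable \cite{LV}. As in \cite{Dowek}, we solve a linear copy of the
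problem and then reconcile the occurrences of each variable.

{\sbd Proposition:} There is an algorithm that terminates on every second
order problem and either gives up or returns a finite, possibly empty,
complete set of solutions. It does not give up if all variables are first
order, or if one side of each equation is closed.

\vspace{4pt}
Rename the occurrences of each second order variable $f$ of $N$ as
$f_1, \dots, f_m$. This gives a linear problem $N'$. The solutions of $N$
correspond to the solutions of $N'$ that agree on the copies of each
variable. Treat each candidate pre-unifier $\theta$ of $N'$ as follows.
\begin{itemize}
\item Decompose $\theta N'$ into a set $R$ of flexible-flexible equations.
Repeatedly remove from $R$ an equation $t = t$, or an equation $x = t$ or
$t = x$ with $x$ first order and not in $t$. In the latter case, apply
$[t/x]$ to $R$ and $\theta$. No solution is lost, since any $\rho$ solving
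$x = t$ equals $\rho \circ [t/x]$. If some equation cannot be removed, give
up. Otherwise $\theta$ is now a solution of $N'$. The terms $\theta f_i$ have
not changed, as they have no free first order variable.
\item For each $f$, write $\theta f_1, \dots, \theta f_m$ with the same
prefix $\lambda \bar y$. Read their bodies as first order terms, with the
holes as variables and the $y_i$ as constants. Then
$\rho\theta f_1 = \dots = \rho\theta f_m$ holds exactly when the assignment
$(h~\bar y) \mapsto \rho(h~\bar y)$ unifies these bodies. First order
unification \cite{Robinson} either shows this to be impossible or gives a
most general unifier, which we read back as a substitution for the variables
$h$. If it is impossible for some $f$, discard $\theta$. Otherwise let $\mu$
be the union of these substitutions, which concern disjoint sets of holes,
and output $\mu\theta$, with $f$ sent to $\mu\theta f_1$.
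\end{itemize}
Every output solves $N$. By the Lemma, and since neither step loses a
solution of $N$, the outputs form a complete set. If all variables are first
order, then $R$ consists of equations between first order variables, and all
of them are removed. If one side of each equation is closed, then $R$ is
empty from the start. \fin

\end{document}
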